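# The Gap Between Two Relaxations of Randomly Perturbed Weakly Coupled Dynamic Programs

Claude

*Autonomous unpublished manuscript*

We ask how far apart the Lagrangian bound and the linear programming (LP) based bound for a weakly coupled dynamic program are on a typical instance. We consider $I$ subproblems of bounded size, with passive actions and with initial probabilities bounded away from zero, linked by a fixed number of packing constraints. The rewards and the integer weights, which are at most $M$, are randomly perturbed. Let $\mathcal E$ be the entropy of resource use in the Lagrangian solution, and let $n$ be the number of constraints that this solution makes tight. Suppose that $\mathcal E$ grows linearly in $I$ and that $M$ exceeds a constant. Then, with high probability, the bounds are equal if $n\log M\le \mathcal E-C\log I$. If $n\ge1$ and $n\log M\ge \mathcal E+C\log I$, their normalized difference is $e^{-\mathcal E/n}$ up to a factor polynomial in $I$. In the first case, if $M$ is also at least a fixed power of $I$, the two relaxations have the same value function approximations and the same greedy policies. We also analyze two bandit-like families with a fixed budget.

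*Subject classifications:* dynamic programming/optimal control: approximate dynamic programming, Lagrangian relaxation; integer programming: probabilistic analysis.

## 1. Motivation

Relaxations of integer programs are often much better on random data than in the worst case. Lueker (1982) showed that a random knapsack problem with $I$ items has an expected integrality gap of $O(\log^2 I/I)$. Dyer and Frieze (1989) and Borst et al. (2023) obtained the same order, with good probability, for a fixed number of constraints. In these results, a few items with nearly zero reduced cost are used to fill the capacity left over by rounding.

Adelman and Mersereau (2008), henceforth AM, compare two relaxations of a dynamic program whose subproblems interact only through constraints on the actions. The optimal value $H$, the LP-based bound $H^{LP}$, and the best Lagrangian bound $H^{\lambda^*}$ satisfy

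$$H\le H^{LP}\le H^{\lambda^*}.$$

The Lagrangian bound comes from a linear program of linear size, whereas the LP-based bound involves exponentially many constraints. AM show that the two can be arbitrarily far apart and that they agree for a class of restless bandits. On random instances with a knapsack constraint, they observe that the difference shrinks as $I$ grows.

The strongest general comparison that we know is due to Brown and Zhang (2023). Under broad conditions, they bound the difference by a constant independent of $I$. They also prove that it is zero when the constraints are state independent and have a unimodular structure.

What determines the difference when the weights have no such structure? For one-state subproblems it is a knapsack integrality gap, so one might expect polynomial decay. State dynamics change the answer. Every state has an action with zero reduced cost, so a subproblem that visits several states offers several free ways to fill capacity. The number of useful combinations is governed by the entropy $\mathcal E$ of the Lagrangian solution.

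For the perturbation model of §2, we provide the following results, each holding with high probability:

- when $\mathcal E$ is linear in $I$, equality of the bounds for weights with up to $\mathcal E/n-O(\log I)$ natural digits, and a gap of at most $I^{O(1)}e^{-\mathcal E/n}$ for larger weights (Theorem 1);
- a matching lower bound once the weights have $\mathcal E/n+O(\log I)$ digits (Theorem 2);
- equality of the value function approximations and greedy policies in the first regime, when the weight range is at least a fixed power of $I$ (Theorem 3);
- a condition on the data under which the gap is exponentially small (Corollary 1).

Section 5 treats two families modeled on AM's experiments. In one, the gap is zero or $e^{-(c^*+o(1))\sqrt I}$ for an explicit $c^*$. In the other, it does not tend to zero.

Several ideas come from elsewhere. A threshold in the number of digits is familiar from number partitioning (Mertens 1998, Borgs et al. 2001). Entropy thresholds for convex hulls of independent random cube vertices appear in Dyer et al. (1992). We use Fourier inversion to find exact solutions, as do Kuperberg et al. (2017) and Borst et al. (2023). Conditioning on the dual solution follows Dyer and Frieze (1989), and Lemma 1 adapts the isolation argument of Beier and Vöcking (2006). Our additional task is to mix the solutions so that they reproduce prescribed marginals for every subproblem, while losing only a polynomial factor.

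## 2. Weakly Coupled Dynamic Programs

### 2.1. Problem Description and Notation

Subproblem $i\in\{1,\dots,I\}$ has at most $q$ state-action pairs, rewards $r_i\in[0,1]$, and transition probabilities $p_i$. The discount factor is $\beta$. The marginals $\alpha_i$ of the initial distribution satisfy

$$(1-\beta)\alpha_i(s)\ge\kappa>0\quad\text{for all }i,s.$$

The pairs of each subproblem are partitioned into *classes*. Class $0$ is *passive*: it uses no resources and contains an action for every state. Every other class $j$ is *active* and has a weight vector $D_i(j)\in\{1,\dots,M\}^N$. We put $D_i(0)=0$. Taking each active pair as its own class gives state-dependent weights, and taking each active action as a class gives state-independent weights.

A *pattern* $z=(z_i)$ specifies one class for each subproblem. It is *feasible* if $Dz:=\sum_iD_i(z_i)\le b$, where $b$ is an integer vector with entries at least $M$. The actions in each period must form a feasible pattern.

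A *profile* $y=(y_i)$ specifies a distribution on the classes of each subproblem, and $Dy=\sum_{i,j}D_i(j)y_i(j)$. Let $\mathcal K$ be the set of marginal profiles of distributions on feasible patterns. Making a subproblem passive preserves feasibility, so $\mathcal K$ is closed under decreasing the active coordinates.

### 2.2. The Two Relaxations

Let $P_i$ be the polytope of normalized occupancy measures, that is, the $x_i\ge0$ with

$$\sum_a x_i(s,a)-\beta\sum_{s',a}p_i(s\mid s',a)\,x_i(s',a)=(1-\beta)\alpha_i(s)\quad\text{for all }s.$$

Its vertices are the measures $x_i^\pi$ of the at most $2^q$ deterministic stationary policies $\pi$. Every positive entry of a vertex is at least $\kappa$. Summing $x\in P:=\prod_iP_i$ over classes gives a profile $y(x)$.

The LP-based relaxation minimizes $\sum_i\alpha_i\cdot V_i$ subject to the Bellman inequalities for $J^{LP}(s)=\sum_iV_i(s_i)$. The Lagrangian relaxation minimizes over $\lambda\ge0$ the initial expectation of $J^\lambda(s)=\lambda\cdot b/(1-\beta)+\sum_iV_i^\lambda(s_i)$. Here $V_i^\lambda$ is the value function of subproblem $i$ with rewards $r_i-\lambda\cdot D_i$.

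**Proposition 1.**

$$(1-\beta)H^{\lambda^*}=\max\{r\cdot x: x\in P,\ Dy(x)\le b\},\tag{1}$$

$$(1-\beta)H^{LP}=\max\{r\cdot x: x\in P,\ y(x)\in\mathcal K\}.\tag{2}$$

*Proof.* Equation (1) is AM's dual program (DL), scaled by $1-\beta$. Their program (DLP), scaled in the same way, maximizes $r\cdot x$ over distributions on feasible joint state-action pairs whose marginals $x_i$ lie in $P_i$. Any such distribution has $y(x)\in\mathcal K$. Conversely, if $y(x)\in\mathcal K$, draw a feasible pattern with these marginals and then draw each pair from $x_i$ conditioned on its class. □

We study the normalized gap $\Delta=(1-\beta)(H^{\lambda^*}-H^{LP})$. Let $x^*$ solve (1), and put $y^*=y(x^*)$. Define

$$T=\{k:(Dy^*)_k=b_k\},\qquad n=|T|,\qquad \mathcal E=-\sum_{i,j}y_i^*(j)\log y_i^*(j).$$

All three are obtained from the Lagrangian solution alone.

### 2.3. Perturbed Instances

Fix $\phi\ge1$. Each entry of each active weight vector is uniform on a prescribed interval of at least $M/\phi$ consecutive integers in $\{1,\dots,M\}$. The reward of each active pair has a prescribed density on $[0,1]$ bounded by $\phi$. These variables are independent, and all other data are arbitrary.

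Constants $c,C>0$ and implicit constants depend only on $N,q,\kappa,\phi$ and, where it appears, a parameter $h>0$. They may change from line to line. We assume throughout that $I$ is large.

**Lemma 1.** *Almost surely, the active coordinates of $x^*$ are unique. With probability $1-O(I^{-2})$, every $x$ feasible in (1) satisfies*

$$\|y(x)-y^*\|_\infty\le qI^{N+4}\,(r\cdot x^*-r\cdot x).$$

*Proof.* Fix all data except the reward $t$ of one active pair $e$. The value of (1) is $G(t)=\min_{\lambda\ge0}\mathcal L(\lambda,t)$, where

$$\mathcal L=\lambda\cdot b+\sum_i\max_\pi\,(r_i-\lambda\cdot D_i)\cdot x_i^\pi.\tag{3}$$

On $\mathbb R_+^N\times[-1,2]$, the function $\mathcal L$ is affine on the cells of an arrangement of $O(I)$ hyperplanes. The epigraph of $G$ is a projection of the epigraph of $\mathcal L$, so $G$ has $O(I^{N+1})$ breakpoints in $[-1,2]$. Away from them, $x^*(e)=G'(t)$, which proves uniqueness.

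Put $\eta=I^{-N-4}$. With probability $1-O(I^{-3})$, no breakpoint lies within $\eta$ of $t$. Then

$$r\cdot x\pm\eta x(e)\le G(t\pm\eta)=r\cdot x^*\pm\eta x^*(e).$$

Take a union bound over $e$ and sum over the pairs in each class. The passive coordinate is one minus the sum of the active ones. □

### 2.4. Conditioning on the Multipliers

The profile $y^*$ depends on all the weights, but we can remove most of this dependence. The function (3) has a minimizer that is the unique solution of $N$ equations. Each equation either sets a multiplier to zero or ties two policies of one subproblem. Call such a list of equations a *label* $\omega$. There are $O(I^N)$ labels.

Let $G_\omega$ be the set of at most $N$ subproblems appearing in $\omega$. Let $\lambda_\omega$ solve its equations, with $\lambda_\omega=0$ if they are singular. For $i\notin G_\omega$, select the first policy, in a fixed order, that attains the maximum in (3) at $\lambda_\omega$, and let $y_i^\omega$ be its profile. Write

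$$\ell_i(j)=-\log y_i^\omega(j),\qquad \ell(z)=\sum_{i\notin G_\omega}\ell_i(z_i),\qquad \mathcal E_\omega=\sum_{i\notin G_\omega}\sum_j y_i^\omega(j)\ell_i(j).$$

We set $\ell_i=0$ off the support of $y_i^\omega$ and for $i\in G_\omega$. Thus $0\le\ell_i\le\log(1/\kappa)$.

Let $\mathcal F_\omega$ be generated by all rewards, the weights of $G_\omega$, and the selected policies. For $i\notin G_\omega$, the weight array $D_i$ is initially uniform on a box of lattice points. Let $\rho_i$ be the fraction of that box on which the selected policy would be the same.

**Lemma 2.**

*(a) Almost surely, some label is correct, meaning that $y_i^*=y_i^\omega$ for all $i\notin G_\omega$. For this label, $0\le\mathcal E-\mathcal E_\omega\le N\log q$.*

*(b) Given $\mathcal F_\omega$, the arrays $D_i$, $i\notin G_\omega$, are independent. Each is uniform on the lattice points of a convex subset of its box.*

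*(c) With probability $1-O(I^{-2})$, we have $\rho_i\ge I^{-N-3}$ for all $\omega$ and $i\notin G_\omega$.*

*Proof.* For (a), take the label of a minimizer of (3). The measure $x_i^*$ is a mixture of maximizing policies. For $i\notin G_\omega$, two policies with different active coordinates tie with probability zero, because $r_i$ is independent of $(\lambda_\omega,D_i)$.

For (b), fix the rewards and the weights of $G_\omega$. Selection of a given policy is then a system of linear inequalities in $D_i$ alone.

Under the same conditioning, the events $\{\rho_i<\delta\}$ are independent and have probability at most $2^q\delta$. A union bound gives (c). □

We work on the event in (c). There, conditioning on $\mathcal F_\omega$ multiplies the probability of any event concerning one array $D_i$ by at most $I^{N+3}$.

## 3. Comparing the Relaxations

The upper bounds rest on the following proposition, which we prove in §4. For an array $f=(f_i(j))$, write $f\cdot y=\sum_{i,j}f_i(j)y_i(j)$.

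**Proposition 2.** *Fix $h>0$. There are constants $C$ and $M_0$ such that, for $M\ge M_0$, the following holds with probability $1-O(1/I)$ whenever $\mathcal E\ge hI$. Put $\epsilon=0$ if $n\log M\le\mathcal E-C\log I$, and $\epsilon=I^Ce^{-\mathcal E/n}$ otherwise. For every $f$ there are $p\in\mathcal K$ and $v\in\mathbb R^N$ such that*

$$f\cdot(p-y^*)\ge-\epsilon\|v\|_1,\qquad \|v\|_1\le C\,|f|\cdot y^*.$$

*If $\epsilon=0$, the first inequality is strict unless $v_k=0$ for all $k\notin T$ and, for every $i$, the function $f_i-v\cdot D_i/M$ is constant on the support of $y_i^*$.*

### 3.1. Comparing the Bounds

**Theorem 1.** *Fix $h>0$ and let $M\ge M_0$. With probability $1-O(1/I)$, the following hold whenever $\mathcal E\ge hI$.*

*(a) If $n\log M\le\mathcal E-C\log I$, then $H^{LP}=H^{\lambda^*}$.*

*(b) If $n\ge1$, then $\Delta\le I^Ce^{-\mathcal E/n}$.*

*Proof.* Let $x^0\in P$ be an always-passive solution, and put $x'=(1-C\epsilon)x^*+C\epsilon x^0$. Suppose that $y(x')\notin\mathcal K$. Since $\mathcal K$ is closed under decreasing active coordinates, there is a separating $f\ge0$ with $f_i(0)=0$. Thus

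$$\max_{p\in\mathcal K}f\cdot p<(1-C\epsilon)\,f\cdot y^*,$$

contrary to Proposition 2. Hence $x'$ is feasible in (2), and $\Delta\le C\epsilon I$. □

Both the threshold and the rate are sharp. The lower bound needs no assumption on the size of $\mathcal E$.

**Theorem 2.** *With probability $1-O(1/I)$, if $n\ge1$ and $n\log M\ge\mathcal E+C\log I$, then $\Delta\ge I^{-C}e^{-\mathcal E/n}$.*

*Proof.* Fix a label $\omega$ and a nonempty set $T'$ of $n'$ constraints. Put $\eta=I^{-2N-4}e^{-\mathcal E_\omega/n'}$, and consider only the case $\eta M\ge1$. Let $U$ be the set of patterns with $\ell(z)\le\mathcal E_\omega+2$ and with $z_i$ in the support of $y_i^\omega$ for all $i\notin G_\omega$. Then $|U|\le q^Ne^{\mathcal E_\omega+2}$. Call a pattern *close* if

$$0\le b_k-(Dz)_k\le\eta M\quad\text{for all }k\in T'.$$

A pattern with an active subproblem outside $G_\omega$ is close with conditional probability at most $(2\phi\eta)^{n'}I^{N+3}$. Summing over $U$ and over $(\omega,T')$ gives $O(1/I)$.

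The remaining patterns have at most $N$ active subproblems. There are $O(I^N)$ nonzero patterns of this kind, and each has slack in $[0,I^{-2N-4}M]$ in some constraint with probability $O(I^{-2N-4})$. The zero pattern is not close because $b_k\ge M$. Therefore, with probability $1-O(1/I)$, none of the sets $U$ contains a close pattern.

Now take a correct label and $T'=T$. The hypothesis gives $\eta M\ge1$. Suppose that $\Delta\le I^{-N-8}\eta$. Let $Z$ be a random feasible pattern whose marginals $y$ come from an optimal solution of (2). Lemma 1 gives $\|y-y^*\|_\infty\le q\eta I^{-4}$, which has three consequences:

- $Z$ leaves the support of $y^*$ with probability $O(I^{-3})$.
- Its expected slack in $T$ is $O(\eta MI^{-3})$, so it fails to be close with probability $O(I^{-3})$.
- We have $\mathbb E\,\ell(Z)\le\mathcal E_\omega+1$, so $\ell(Z)\le\mathcal E_\omega+2$ with probability at least $1/(\mathcal E_\omega+2)\ge c/I$.

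Hence $U$ contains a close pattern, a contradiction. □

For one-state subproblems, $\mathcal E\le N\log q$. Theorem 2 then gives an inverse polynomial lower bound when a constraint is tight and $M\ge I^C$. With state-dependent weights and several states, the entropy is instead linear whenever a large budget binds.

**Corollary 1.** *Suppose that every active class is a single pair, every subproblem has at least two states, and $b_k\ge\bar bIM$ for all $k$, where $\bar b>0$ is fixed. Let $M\ge M_0$, with constants now also depending on $\bar b$. With probability $1-O(1/I)$, we have $\Delta\le e^{-cI}$, and $\Delta=0$ if $M\le e^{cI}$.*

*Proof.* Take a correct label. If fewer than $\bar bI-N$ subproblems outside $G_\omega$ are ever active, every pattern in the support of $y^*$ is feasible, so $\Delta=0$. Otherwise, each such subproblem has two classes of probability at least $\kappa$, and hence entropy at least $\kappa$. Apply Theorem 1 with $h=\kappa\bar b/2$. □

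### 3.2. Comparing the Policies

AM show that the ordering of the bounds need not hold state by state, and they compare the greedy policies numerically. In the regime of Theorem 1(a), the approximations themselves coincide.

**Theorem 3.** *Fix $h>0$ and let $M\ge I^{2N+4}$. With probability $1-O(1/I)$, if $\mathcal E\ge hI$ and $n\log M\le\mathcal E-C\log I$, then all optimal solutions of the two relaxations satisfy*

$$J^{LP}(s)=J^{\lambda^*}(s)\quad\text{for every joint state }s.$$

*In particular, they have the same one-step greedy actions in every state.*

*Proof.* Let $V$ solve the LP-based relaxation, and define the reduced profits

$$F_i(s,a)=r_i(s,a)+\beta\sum_{s'}p_i(s'\mid s,a)V_i(s')-V_i(s).$$

Let $f_i(j)$ be the maximum of $F_i$ over class $j$. Feasibility of $V$ gives $f\cdot p\le0$ on $\mathcal K$. The flow equations give $f\cdot y^*\ge F\cdot x^*=\Delta\ge0$.

The inequality in Proposition 2 is therefore an equality, and $f\cdot y^*=F\cdot x^*=0$. It follows that $F_i-\lambda\cdot D_i$ is constant on the support of $x_i^*$, where $\lambda=v/M$ vanishes off $T$. After adding a constant to each $V_i$, we have

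$$V_i(s)-\beta\sum_{s'}p_i(s'\mid s,a)V_i(s')+\lambda\cdot D_i(s,a)=r_i(s,a)\quad\text{whenever }x_i^*(s,a)>0.\tag{4}$$

By complementary slackness, $(V^{\lambda^*},\lambda^*)$ also solves (4), with $\lambda^*$ vanishing off $T$. If this solution is unique, then $J^{LP}-J^{\lambda^*}$ is constant. Its initial expectation is zero, which proves the claim.

It remains to show uniqueness. A nonzero solution $(U,\lambda)$ of the homogeneous equations has $\lambda\ne0$, because every state has an action in the support of $x_i^*$.

For each label, each choice of $T$, and each choice of supports on $G_\omega$, fix an $\mathcal F_\omega$-measurable solution of the homogeneous equations for $i\in G_\omega$, with $\lambda\ne0$ vanishing off $T$, if one exists. For the correct choices, multiply these equations by $x_i^*$ and sum. Since the constraints in $T$ are tight,

$$\sum_{i\notin G_\omega}\lambda\cdot D_iy_i^\omega=\lambda\cdot b+(1-\beta)\sum_{i\in G_\omega}\alpha_i\cdot U_i.$$

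When $\mathcal E_\omega>0$, this is a nontrivial linear equation in the weights outside $G_\omega$. Its conditional probability is at most $\phi I^{N+3}/M$. A union bound over the $O(I^N)$ choices completes the proof. □

## 4. Analysis of the Relaxation Gap

We now prove Proposition 2. Given $f$, we fix the classes of a bounded number of subproblems in its favor and draw the others independently. We then condition the total weight to lie in a narrow window and reweight so that $\ell(z)$ stays near $\mathcal E_\omega$. The reweighting makes every pattern have mass at most $I^Ce^{-\mathcal E}$. Fixing only boundedly many subproblems leaves polynomially many measures to control.

Constants are chosen in the following order: a small $\theta_0\le1$ and an integer $m$, both depending only on $N$ and $\kappa$; a large $C_0$; and a large $C_1$. Put $\tau^2=C_0\log I$, and let $w$ be the $\mathcal N(0,\tau^2)$ density.

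### 4.1. Randomness Remaining in the Weights

Fix a label with $\mathcal E_\omega\ge hI/2$. Call $i\notin G_\omega$ *free* if $y_i^\omega$ is not a point mass and $\rho_i\ge\delta:=h/(2^{q+3}\log q)$.

At least $hI/(2\log q)$ of the profiles are not point masses. By Hoeffding's inequality and the proof of Lemma 2(c), except with probability $e^{-cI}$, every label has at most $hI/(4\log q)$ subproblems with $\rho_i<\delta$. We may therefore restrict attention to labels with at least $cI$ free subproblems and with all $\rho_i\ge I^{-N-3}$. These conditions are $\mathcal F_\omega$-measurable.

For distinct classes $j,j'$ of subproblem $i\notin G_\omega$, define

$$\psi_{ijj'}(\theta)=\mathbb E\big[e^{\iota\theta\cdot(D_i(j)-D_i(j'))/M}\mid\mathcal F_\omega\big],\qquad\theta\in\mathbb T:=[-\pi M,\pi M]^N,$$

where $\iota=\sqrt{-1}$.

**Lemma 3.** *Let $M\ge M_0:=4\phi/\delta$.*

*(a) $\int_{\mathbb T}|\psi_{ijj'}|^2\le CI^{N+3}$.*

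*(b) If $i$ is free, then $|\psi_{ijj'}(\theta)|\le1-c\min\{1,|\theta|^2\}$.*

*(c) Except with conditional probability $e^{-cI}$, we have $\sum_{i\notin G_\omega}\operatorname{Cov}_{y_i^\omega}(D_i/M)\succeq cI\cdot\mathrm{Id}$.*

*Proof.* One of the two classes, say $j$, is active. Hence $D_i(j)-D_i(j')$ has point probabilities at most $(\phi/M)^NI^{N+3}$, and Parseval's identity gives (a).

For (b), choose $k$ maximizing $|\theta_k|$, and condition on all entries of $D_i$ except the $k$th entry of $D_i(j)$. By Lemma 2(b), that entry is uniform on an integer interval. Intervals shorter than a $\delta/2$ fraction of the full range cover less than a $\delta/2$ fraction of the box. Thus, with conditional probability at least $1/2$, the interval has at least $\delta M/(2\phi)\ge2$ points. The uniform law on $u\ge2$ consecutive integers has characteristic function of modulus at most $1-c\min\{1,u^2t^2\}$ for $|t|\le\pi$. This proves (b).

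For (c), choose two classes in the support of each free subproblem and put $e_i=(D_i(j)-D_i(j'))/M$. Its covariance matrix dominates $\kappa^2e_ie_i^\top$. Part (b) near $\theta=0$ gives $\mathbb E[e_ie_i^\top\mid\mathcal F_\omega]\succeq c\,\mathrm{Id}$. Apply Hoeffding's inequality entrywise. □

### 4.2. Windows and High Frequencies

For a set $T'$ of $n'$ constraints, put

$$L=\big\lceil M(I^{C_1}e^{-\mathcal E_\omega})^{1/n'}\big\rceil,\qquad L'=\lceil M/I^2\rceil,$$

with $L=1$ if $n'=0$. Both are at most $M$. A *window* is a set $W=\prod_kW_k$ of the following form.

- For $k\in T'$, we take $W_k=\{b_k-L+1,\dots,b_k\}$.
- For $k\notin T'$, partition the integers at most $b_k$ into consecutive intervals of length $L'$. Then $W_k$ is any of these intervals that meets $[-3M,(I+3)M]$.

There are polynomially many windows. Every pattern with $Dz\in W$ is feasible, and

$$M^N/|W|\le I^{2N-C_1}e^{\mathcal E_\omega}.\tag{5}$$

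Put $g(\theta)=|W|^{-1}\sum_{u\in W}e^{-\iota\theta\cdot u/M}$. For a signed measure $\nu$ on patterns, Fourier inversion gives

$$\Phi(\nu):=\frac{M^N}{|W|}\,\nu\{Dz\in W\}=\frac1{(2\pi)^N}\int_{\mathbb T}g(\theta)\sum_z\nu(z)e^{\iota\theta\cdot Dz/M}\,d\theta.$$

Write $\Phi=\Phi^{\rm lo}+\Phi^{\rm hi}$, according as $\|\theta\|_\infty\le\theta_0$ or not.

A *pinned measure* $\mu$ fixes the classes on a set $B$ consisting of $G_\omega$ and $m$ other subproblems, and draws every other $z_i$ independently from $y_i^\omega$. Classes fixed outside $G_\omega$ must lie in the support of $y_i^\omega$. For $t=\mathcal E_\omega\pm1$, put $\mu_t(z)=\mu(z)w(\ell(z)-t)$. Then $\mu_t\le\mu$, and

$$\mu_t(z)\le\kappa^{-m}e^{-\ell(z)-(\ell(z)-t)^2/(2\tau^2)}\le\kappa^{-m}e^{-t+\tau^2/2}\le I^Ce^{-\mathcal E_\omega}.\tag{6}$$

**Lemma 4.** *If $C_1$ is large enough, then with probability $1-O(1/I)$,*

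$$|\Phi^{\rm hi}(\nu)|\le I^{-N-3}$$

*simultaneously for all labels under consideration, all windows, and all measures $\nu=\mu_t$ or $\nu=\mu_t\mathbf 1\{z_i=j\}$.*

*Proof.* Condition on $\mathcal F_\omega$, which determines $\nu$ and $W$. Constants in this proof do not depend on $C_1$.

The single pattern that is passive everywhere outside $B$ contributes at most $I^{C-C_1}+e^{-cI}$, by (5), (6), and $\Phi^{\rm hi}=\Phi-\Phi^{\rm lo}$. Divide the rest of $\nu$ into at most $qI$ pieces $\nu'$, according to the first active subproblem $i\notin B$ and its class $j$.

For such a piece, put

$$\hat\nu(\theta)=\sum_z\nu'(z)\exp\Big(\iota\theta\cdot\sum_{l\ne i}D_l(z_l)/M\Big).$$

This function is independent of $D_i$. Up to normalization, $\Phi^{\rm hi}(\nu')$ is the Fourier coefficient of $g\hat\nu\,\mathbf 1\{\|\theta\|_\infty>\theta_0\}$ at the random lattice point $D_i(j)$. That point has probabilities at most $(\phi/M)^NI^{N+3}$. Parseval's identity therefore gives

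$$\mathbb E|\Phi^{\rm hi}(\nu')|^2\le I^C\sum_{z,z'}\nu'(z)\nu'(z')\int_{\|\theta\|_\infty>\theta_0}|g|^2\prod_{l:z_l\ne z_l'}|\psi_{lz_lz_l'}|\,d\theta.$$

Pairs that differ in at most one subproblem have total weight at most $I^Ce^{-\mathcal E_\omega}$, by (6). Since $\int_{\mathbb T}|g|^2=(2\pi M)^N/|W|$, they contribute at most $I^{C-C_1}$.

For any other pair, bound two factors using Cauchy–Schwarz and Lemma 3(a). Every remaining factor from a free subproblem is at most $1-c$, by Lemma 3(b). Under $\mu\otimes\mu$, the unpinned free subproblems differ independently, each with probability at least $\kappa^2$. These pairs therefore contribute at most $I^Ce^{-cI}$.

Thus $\mathbb E|\Phi^{\rm hi}(\nu)|^2\le I^{C-C_1}+I^Ce^{-cI}$. There are at most $I^C$ choices, so Markov's inequality and a union bound finish the proof. □

### 4.3. Proof of Proposition 2

Take a correct label, write $G=G_\omega$, and set $T'=T$. For a suitable $C$ in the proposition, $(L-1)/M\le\epsilon$.

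*Step 1: Slack constraints.* We claim that, with probability $1-O(I^{-2})$, every constraint $k\notin T$ has slack greater than $L'-1$. This is immediate if $L'=1$, so let $M>I^2$.

If constraint $k$ is slack, $x^*$ also solves (1) with that constraint deleted. The optimal profile of that program is almost surely unique and is independent of the weights in row $k$. When $\mathcal E\ge hI$, it has an active coordinate of size at least $\kappa$. Exposing the corresponding weight last shows that the slack lies in $[0,M/I^2]$ with probability $O(I^{-2})$. This proves the claim.

For each $k\notin T$, we may therefore choose $W_k$ strictly above or strictly below $(Dy^*)_k$, and within $3M$ of it.

*Step 2: Regression.* Put $X_i(j)=(D_i(j)/M,\ell_i(j))\in\mathbb R^{N+1}$. Means and covariances are taken under $y_i^*$, and a tilde denotes centering. With $e$ the last unit vector, define

$$\Sigma=\sum_{i\notin G}\operatorname{Cov}(X_i)+\tau^2ee^\top,\qquad Q(\zeta)=\zeta^\top\Sigma\zeta,\qquad\zeta=(\theta,\xi).$$

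We have

$$Q(\zeta)\ge c\tau^2|\zeta|^2.\tag{7}$$

Indeed, if $|\xi|$ is a sufficiently small multiple of $|\theta|$, Lemma 3(c) and $\sum_i\operatorname{Var}\ell_i\le CI$ give $Q\ge cI|\theta|^2$. Otherwise, use $Q\ge\tau^2\xi^2$.

Given $f$, set

$$(v,v_0)=\Sigma^{-1}\sum_{i\notin G}\operatorname{Cov}(X_i,f_i),\qquad f_i^\circ=\tilde f_i-(v,v_0)\cdot\tilde X_i.$$

Then $\|v\|_1\le C|f|\cdot y^*$, and

$$\sum_{i\notin G}\operatorname{Cov}(X_i,f_i^\circ)=\tau^2v_0e.\tag{8}$$

Let $\gamma_i\ge0$ be the maximum of $f_i^\circ$ on the support of $y_i^*$. Since $f_i^\circ$ is centered, $\mathbb E|f_i^\circ|\le2\gamma_i$. For $i\notin G$, it follows that $|f_i^\circ|\le2\gamma_i/\kappa$ on the support.

Let $B$ consist of $G$ and the $m$ other subproblems with the largest $\gamma_i$. Pin each member of $B$ at a class attaining $\gamma_i$, and put $\Gamma=\sum_{i\in B}\gamma_i$. Then $\gamma_i\le\Gamma/m$ for $i\notin B$.

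Choose $t=\mathcal E_\omega\pm1$ so that $v_0(t-\mathcal E_\omega)=|v_0|$. For $k\notin T$, place $W_k$ above $(Dy^*)_k$ if $v_k\ge0$, and below it otherwise. Define

$$\begin{aligned}u(z)&=\sum_if_i(z_i)-f\cdot y^*-v\cdot(Dz-Dy^*)/M\\&=\sum_if_i^\circ(z_i)+v_0(\ell(z)-t)+|v_0|.\end{aligned}$$

We will show that

$$\Phi(\mu_t)>0,\qquad\Phi(\mu_tu)\ge cI^{-N-1}(\Gamma+|v_0|).\tag{9}$$

*Step 3: Low frequencies.* Insert the representations

$$w(x)=\frac1{2\pi}\int e^{\iota\xi x-\tau^2\xi^2/2}\,d\xi,\qquad xw(x)=\frac1{2\pi}\int(-\iota\tau^2\xi)\,e^{\iota\xi x-\tau^2\xi^2/2}\,d\xi$$

into $\Phi^{\rm lo}$. For large $C_0$, the range $|\xi|>\theta_0$ contributes at most $I^{-N-2}$ to $\Phi^{\rm lo}(\mu_t)$, and at most $I^{-N-2}(\Gamma+|v_0|)$ to $\Phi^{\rm lo}(\mu_tu)$.

It remains to integrate over $\|\zeta\|_\infty\le\theta_0$. Choose $\theta_0$ so that $|\zeta\cdot(X_i(j)-X_i(j'))|\le1$ there. Put $\chi_i=\mathbb Ee^{\iota\zeta\cdot\tilde X_i}$ and $\sigma_i^2=\operatorname{Var}(\zeta\cdot X_i)$. Taylor expansion gives

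$$\tfrac12\le|\chi_i|\le e^{-\sigma_i^2/3},\qquad\log\chi_i=-\tfrac12\sigma_i^2+O(|\zeta|\sigma_i^2).$$

Up to the factor $(2\pi)^{-N-1}$, the integrand for $\mu_t$ is

$$\Psi(\zeta)=A(\zeta)\,e^{-\tau^2\xi^2/2}\prod_{i\notin B}\chi_i(\zeta),$$

where $A$ collects $g$ and all phase factors. The window is within $O(M)$ of $Dy^*$, we have $|t-\mathcal E_\omega|=1$, and $B$ has bounded size. Hence $|A|\le1$ and $A=1+O(|\zeta|)$.

By (7), $|\Psi|\le e^{-Q/4}$ for large $I$. Also $\Psi=(1+o(1))e^{-Q/2}$ uniformly on every set where $Q$ is bounded. Changing variables to $\Sigma^{1/2}\zeta$ gives

$$\int\Psi=(1+o(1))Z_0,\qquad\int|\Psi|\,(1+Q)\le C_NZ_0,\tag{10}$$

where $C_N$ depends only on $N$ and

$$Z_0=(2\pi)^{(N+1)/2}(\det\Sigma)^{-1/2}\ge I^{-N-1}.$$

The integrand for $\mu_tu$ is $\Psi$ multiplied by

$$\Gamma+|v_0|-\iota\tau^2v_0\xi+\sum_{i\notin B}\frac{\mathbb E[f_i^\circ e^{\iota\zeta\cdot\tilde X_i}]}{\chi_i}.\tag{11}$$

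For $i\notin B$, we have $|\zeta\cdot\tilde X_i|^2\le\sigma_i^2/\kappa$ on the support. The $i$th term of the sum is therefore

$$\iota\zeta\cdot\operatorname{Cov}(X_i,f_i^\circ)+O(\gamma_i\sigma_i^2/\kappa),$$

with an absolute implicit constant. By (8), the linear terms sum to $\iota\tau^2v_0\xi+O(\Gamma|\zeta|)$. Their main part cancels the third term of (11). Using (7), we find that (11) equals

$$\Gamma+|v_0|+O\big(\Gamma\sqrt Q/\tau\big)+O\big(\Gamma Q/(m\kappa)\big).$$

The constant in the last term is absolute. By (10), a sufficiently large constant $m$ makes the real part of the integral at least $\frac12Z_0(\Gamma+|v_0|)$.

*Step 4: Conclusion.* On the support of $\mu$, the function $u$ is a linear combination of $1$ and the indicators $\mathbf 1\{z_i=j\}$. The absolute values of its coefficients sum to $O(I(\Gamma+|v_0|))$. Lemma 4 thus bounds $\Phi^{\rm hi}(\mu_tu)$ by $O(I^{-N-2}(\Gamma+|v_0|))$, and it bounds $\Phi^{\rm hi}(\mu_t)$ by $I^{-N-3}$. Together with Step 3, this proves (9).

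Let $p$ be the marginal profile of $\mu_t$ conditioned on $Dz\in W$. Then $p\in\mathcal K$, and (9) gives

$$f\cdot(p-y^*)\ge v\cdot(Dp-Dy^*)/M,$$

with strict inequality unless $\Gamma=v_0=0$.

Each $k\in T$ contributes at least $-\epsilon|v_k|$ to the right-hand side. Each $k\notin T$ contributes a nonnegative amount, which is positive if $v_k\ne0$. Finally, $\Gamma=v_0=0$ implies that $f_i-v\cdot D_i/M$ is constant on the support of every $y_i^*$. □

## 5. Bandit-Like Problems with a Fixed Budget

In AM's experiments the budget does not grow with $I$, so the entropy need not be linear. We examine two such families.

In both, each subproblem has a fixed number $S\ge2$ of states and one active action per state. The passive action freezes the state and earns nothing. There is one constraint, and the active weight and reward are drawn independently across states and subproblems. The initial distributions and active transition matrices are i.i.d. across subproblems and independent of the weights and rewards. The discount factor is fixed.

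### 5.1. Independent Weights and Rewards

Let the weights be uniform on $\{1,\dots,M\}$, let $b=M$, and let the active rewards be uniform on $[0,1]$ and independent of the weights. This is a discretized version of AM's problem sets 3 and 7, except that we retain the lower bound on the initial probabilities.

For a uniformly chosen state $s$, define

$$Y=\frac{(1-\beta)\alpha_i(s)}{1-\beta p_i(s\mid s,\text{active})},\qquad c^*=\sqrt{\frac{3S}{2\,\mathbb EY}}\;\mathbb E\big[-Y\log Y-(1-Y)\log(1-Y)\big].$$

**Corollary 2.** *Let $M\ge I$ and fix $\delta>0$. If $\log M\le(c^*-\delta)\sqrt I$, then $\Pr(\Delta=0)\to1$. If $\log M\ge(c^*+\delta)\sqrt I$, then $I^{-1/2}\log\Delta\to-c^*$ in probability.*

*Proof.* Measure weights in units of $M$, writing $d=D/M$. Put $t_0=\sqrt{S\,\mathbb EY/6}$ and fix $K>2/((1-\beta)t_0)$. Call a state *cheap* if $d\le K/\sqrt I$.

At a price $t\sqrt I$ with $t\ge t_0/2$, activating any other state costs more than $1/(1-\beta)$, so it is strictly suboptimal. The expected number of subproblems with two or more cheap states is $O(1)$. A subproblem with exactly one cheap state activates it when $r>t\sqrt I\,d$, and then does so with occupancy $Y$.

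By Chebyshev's inequality, total consumption converges in probability to $S\,\mathbb EY/(6t^2)$. The entropy divided by $\sqrt I$ converges to $S/(2t)$ times the expected binary entropy of $Y$. Convexity of (3) now gives $\lambda^*/\sqrt I\to t_0$. Bracketing $\lambda^*$ between two fixed nearby prices shows that $n=1$ with probability tending to one and that $\mathcal E/\sqrt I\to c^*$.

Theorem 2 gives the lower bound on $\Delta$. For the upper bounds, delete the active actions at states that are not cheap, and then delete the subproblems with no cheap state. With probability tending to one, this preserves $H^{\lambda^*}$ and $\mathcal E$. By (2), it cannot increase $H^{LP}$.

Conditional on the set of cheap states, the remaining instance fits §2.3. It has $\Theta(\sqrt I)$ subproblems, weight range $\lfloor KM/\sqrt I\rfloor$, and entropy linear in its size. Apply Theorem 1. □

### 5.2. Example in Which the Gap Does Not Vanish

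Now let $b=1$, let the weights be uniform on $[0,1]$, and let each active reward be exponential with mean equal to its weight. This is how we read AM's problem set 4, for which their computations suggest that the gap tends to zero. It lies outside the model of §2.3, but Proposition 1 still applies.

**Proposition 3.** *In this family, $\liminf_{I\to\infty}\Pr(\Delta\ge0.23)>0$.*

*Proof.* The reward-to-weight ratios are independent standard exponentials, independent of the weights. Fix an integer $K\ge S/(0.6(1-\beta))$, and let $R$ be the $K$th largest ratio. Consider the event that:

- the top $K$ ratios lie in $[R,R+0.1]$, and all others are at most $R-1$;
- the top $K$ pairs belong to different subproblems;
- each of them has weight in $[0.6,0.7]$ and a state of initial probability at least $1/S$.

The top spacings of exponential order statistics have a joint law that does not depend on the sample size. The event therefore has probability bounded away from zero.

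On this event, the top pairs can fill the budget in (1), so $(1-\beta)H^{\lambda^*}\ge R$. A feasible pattern contains at most one top pair, so it earns at most

$$0.7(R+0.1)+0.3(R-1)=R-0.23.$$

By (2), this also bounds $(1-\beta)H^{LP}$. □

The probability supplied by this argument is small, so the proposition is compatible with the decrease that AM observe over their range of $I$.

## 6. Concluding Remarks

For randomly perturbed packing instances with linear entropy, the Lagrangian solution itself indicates what the more expensive relaxation can add. One computes $\mathcal E$ and $n$ and compares $\mathcal E/n$ with the number of digits in the weights. Below the threshold, the LP-based relaxation gives the same bound and, under Theorem 3, the same policy. Above it, the improvement is positive but exponentially small.

These results compare the relaxations with each other and do not imply that either is close to the optimal value $H$. They also treat the number of constraints and the subproblem size as fixed, and the constants are not tuned to small instances. Finally, the mixture of feasible patterns in §4 is only shown to exist. We do not give an efficient method for finding the corresponding columns.
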